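\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{A Greedy Pursuit that Reaches the Thresholds of\\ Basis Pursuit in $O(K)$ Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We first construct matrices with restricted isometry constant $\delta_{2K}=2/3$ on which orthogonal matching pursuit (OMP) misses a $K$-sparse signal however long it runs, although basis pursuit (BP) recovers it. Our main result is that greedy algorithms can close this gap completely. When OMP is supplied with Lawson--Hanson deletions and a Lagrange multiplier, it recovers every $K$-sparse signal that BP recovers, exactly and in $O(\alpha^2K)$ iterations, where $\alpha$ is a stability constant of BP. The bound does not otherwise depend on the dimensions or on the magnitudes of the entries, it persists under noise, and its order is optimal among deterministic greedy algorithms. In particular, $O(K)$ iterations suffice at any fixed margin from the sharp bound $\delta_{2K}<1/\sqrt2$ and, for Gaussian matrices, from the Donoho--Tanner phase transition.
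\end{abstract}

\section{Introduction}

We study the recovery of a $K$-sparse signal $x\in\R^n$ from
\begin{equation}\label{e:model}
y=Ax+e,\qquad \|e\|\le\epsilon,
\end{equation}
where $A\in\R^{m\times n}$ has columns $A_1,\dots,A_n$ and $\|\cdot\|$ is the Euclidean norm. The case of most interest is $\epsilon=0$. A subscript $S$ restricts a vector, or the columns of a matrix, to an index set $S$, and $\1$ is the all-ones vector. The restricted isometry constant $\delta_s$ \cite{CT} is the least $\delta$ with $|\|Ah\|^2-\|h\|^2|\le\delta\|h\|^2$ for all $s$-sparse $h$.

An iteration of orthogonal matching pursuit (OMP) \cite{TG} selects the column most correlated with the residual and refits $y$ on the selected columns. More generally, we call an algorithm \emph{greedy} if it accesses $A$ only through iterations, each of which computes one product $A^Tv$ and reads at most one column. Basis pursuit (BP) instead minimizes $\|u\|_1$ subject to $Au=y$.

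Conditions for OMP to succeed in $K$ iterations were given in \cite{DW,MS,WS12}. Wen, Zhu and Li \cite{WZL} showed that it can fail whenever $1/\sqrt{K+1}\le\delta_{K+1}<1$, and Mo \cite{Mo} proved that it succeeds below this range. Zhang \cite{Zh} showed that $30K$ iterations suffice if $\delta_{31K}<1/3$, and Wang and Shim \cite{WS16} relaxed this to $\delta_{31K}\le1/2$. BP needs much less. By Cai and Zhang \cite{CZ}, it succeeds if
\begin{equation}\label{e:CZ}
\delta_s<\sqrt{1-K/s},
\end{equation}
and this is asymptotically sharp for $s\ge4K/3$. For Gaussian matrices it succeeds up to the Donoho--Tanner phase transition \cite{DT,ALMT}.

The constant of \cite{WZL} is exactly the case $s=K+1$ of \eqref{e:CZ}. This suggests asking whether $O(K)$ greedy iterations can reach \eqref{e:CZ} at the higher orders too, and indeed wherever BP works. We will show that OMP cannot do so, but that a modification of it can.

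Several known methods solve BP exactly by changing a few columns at a time. The homotopy method stops in $K$ steps under a coherence condition \cite{DTs}, but may take exponentially many steps in general \cite{MY}. Bregman iteration \cite{YOGD} and the inverse scale space method \cite{BMBO} terminate finitely. Foucart and Koslicki \cite{FK} proposed the Lawson--Hanson algorithm \cite{LH} as an OMP-like way to obtain the guarantees of BP. For methods of this last type, upper bounds involving the dimensions and a circuit imbalance are in \cite{FKV}, and worst-case lower bounds are in \cite{DM}. First order methods converge linearly under assumptions close to ours \cite{DMM,ORS,RBA,Co}, but their iteration bounds grow with the required accuracy. We know of no earlier greedy algorithm proved to terminate in $O(K)$ iterations up to either of the thresholds above.

We say that $(A,x)$ is \emph{$(\alpha,\beta)$-stable}, where $\alpha,\beta>0$, if
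\begin{equation}\label{e:S}
\|h\|\le\alpha\|Ah\|+\frac{\beta}{\sqrt K}\big(\|x+h\|_1-\|x\|_1\big)\qquad\text{for all }h\in\R^n.
\end{equation}
Inequalities of this kind are standard; see \cite[Section 4.3]{FR} and \cite{RBA,Co}. Condition \eqref{e:S} holds for some $\alpha,\beta$ if and only if $x$ is the unique BP solution for the data $Ax$. Indeed, uniqueness means that the directional derivative $p(h)$ of $\|\cdot\|_1$ at $x$ is positive on $\ker A\setminus\{0\}$. By compactness, $p(h)+B\|Ah\|$ then has a positive minimum on the unit sphere for large $B$, and $p(h)\le\|x+h\|_1-\|x\|_1$. The converse is immediate.

To state the algorithm, let $D=[A,-A]$, with columns $D_j$. For $z\in\R^{2n}$ let $u(z)$ have entries $z_i-z_{n+i}$, and put $r(z)=y-Dz=y-Au(z)$. Given $\theta\in\R^m$ and $\lambda>0$, define
\[
F(z)=\tfrac12\|r(z)\|^2+\lambda\big(\1^Tz+\ip{\theta}{r(z)}\big),\qquad q(z)=\theta+r(z)/\lambda .
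\]
Then $\partial F/\partial z_j=\lambda(1-\ip{D_j}{q(z)})$.

The routine $\mathrm{Prune}(z)$, for $z\ge0$, is the inner loop of \cite{LH}. Let $I=\supp z$. If $D_I$ has a null vector $w\ne0$, choose its sign so that $\1^Tw\le0$ and move $z$ along $w$ until an entry vanishes. Otherwise move $z$ towards the minimizer of $F$ over all vectors supported in $I$, stopping early if an entry vanishes. Repeat until the minimizer is reached. This keeps $z\ge0$, never increases $F$ or enlarges the support, and ends with
\begin{equation}\label{e:stat}
\ip{D_j}{q(z)}=1\qquad\text{for all }j\in\supp z.
\end{equation}

\begin{algorithm}[h!]
\caption{Lagrangian matching pursuit (LMP)}\label{a:LMP}
Input: $y$, $A$, noise level $\epsilon\ge0$ and tolerance $\eta>0$.\\
Initialize: $z=0$, $\theta=0$, $\lambda=\infty$.\\
While $\|r(z)\|>64\epsilon$
\begin{algorithmic}[1]
\STATE $\lambda=\min\{\lambda/2,\ 2\|r(z)\|/\eta\}$,
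\STATE $j=\arg\max_i\ip{D_i}{q(z)}$,
\STATE if $\ip{D_j}{q(z)}>1+\eta$, then set $z_j=\lambda\eta$, $z=\mathrm{Prune}(z)$, and go to step 2,
\STATE $\theta=q(z)$, and then $z=\mathrm{Prune}(z)$.
\end{algorithmic}
Output: $\hat x=u(z)$.
\end{algorithm}

An \emph{iteration} of Algorithm \ref{a:LMP} is one execution of step 2, and a \emph{stage} is one pass through the while loop. Ties are broken arbitrarily. Every move of Prune except the last deletes a column, and each iteration adds at most one. So an iteration costs one product with $A^T$ and, on average, at most two least squares updates. Steps 2 and 3 are an active set descent as in \cite{LH,OPT}, and step 4 is the multiplier, or Bregman, update \cite{Ro,YOGD}. Our contribution is their coupling through step 1 and the fixed tolerance $\eta$, together with the resulting iteration bound.

\section{Main Results}

We begin with a counterexample. Since $2/3<1/\sqrt2$, it shows that extra iterations alone do not bring OMP to the bound \eqref{e:CZ}.

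\begin{theorem}\label{t:omp}
Let $K\ge4$ and $2/3\le t<1$. There are a matrix $A$ with $\delta_{2K}=t$ and a $K$-sparse $x\neq0$ such that OMP, given $y=Ax$, reaches a zero residual without selecting any index of $\supp x$.
\end{theorem}

{\bf Proof.} Let $L=1.7K$ and let $N>2K$ be large. Put $E_i=\frac23KL/(L+i)$ for $0\le i<N$ and $E_N=0$. Take orthonormal vectors $v_1,\dots,v_N$ and set $y=\sum_iy_iv_i$, where $y_i=\sqrt{E_{i-1}-E_i}$. Let $f_1,\dots,f_K$ be orthogonal to all $v_i$, with Gram matrix $I-\1\1^T/K$, so that $\sum_lf_l=0$. The matrix has $K$ correct columns $y/K+\sqrt{2/3}\,f_l$, which sum to $y$, and $N$ wrong columns $\sqrt{4/3}\,v_i$. Let $x$ be the indicator vector of the correct columns.

Choose $a\le K$ correct and $b\le2K-a$ wrong columns. Their Gram matrix $G$ satisfies
\[
G-I=\begin{bmatrix}-\frac13I&C\\ C^T&\frac13I\end{bmatrix},\qquad \|G-I\|^2=\tfrac19+\|C\|^2,
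\]
where $C$ has entries $\sqrt{4/3}\,y_i/K$. Since $y_1,\dots,y_{N-1}$ decrease, as $N\to\infty$ we have
\[
\|C\|^2\le\frac{4a}{3K^2}(E_0-E_b+E_{N-1})=\frac89\,\frac{ab}{K(L+b)}+o(1)\le\frac89\,\frac{K}{L+K}+o(1).
\]
The last step uses $a\le K$ if $b\le K$, and $ab\le K^2$ otherwise. Hence $\delta_{2K}^2\le\frac{107}{243}+o(1)<\frac49$. Appending a column of squared norm $1-t$, orthogonal to all the others, makes $\delta_{2K}=t$.

Suppose that OMP has selected only wrong columns, and let $i$ be the first wrong index not yet selected. The residual $r$ is $y$ with the selected coordinates removed. Each correct column has correlation $\|r\|^2/K\le E_{i-1}/K$ with it, whereas the $i$th wrong column has correlation $\sqrt{4/3}\,y_i$. Since
\[
\frac{\frac43y_i^2}{(E_{i-1}/K)^2}\ge\frac{2K(L+i-1)}{L(L+i)}\ge\frac{2K}{L+1}>1,
\]
the next selection is also wrong. After $N$ iterations the residual is zero. \eop

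The following theorem is our main result.

\begin{theorem}\label{t:main}
Let $x$ be $K$-sparse, let $\|A_i\|\le1$ for all $i$, and suppose that $(A,x)$ is $(\alpha,\beta)$-stable. If $0<\eta\le1/(16\beta)$, then LMP applied to \eqref{e:model} stops after at most
\[
\frac{224\,\alpha^2K}{(\beta\eta)^2}
\]
iterations, and $\|\hat x-x\|\le280\,\alpha\epsilon$. In particular, for $\epsilon=0$ and $\eta=1/(16\beta)$ it returns $x$ exactly in $O(\alpha^2K)$ iterations.
\end{theorem}

The entries of $x$ may occupy $K$ widely separated scales, so we cannot afford $O(K)$ iterations for each scale. Instead, we charge all stages to the distance from $\theta$ to one fixed dual solution. This distance decreases when the subproblems are solved exactly \cite{Ro}. We will show that the error caused by the tolerance costs only a constant for each entry of $x$ over the whole run. We need two lemmas, in which the hypotheses of Theorem \ref{t:main} are in force and $B=\alpha\sqrt K/\beta$.

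\begin{lemma}\label{l:dual}
There is $\theta^*\in\R^m$ with $\|A^T\theta^*\|_\infty\le1$, $\ip{\theta^*}{Ax}=\|x\|_1$ and $\|\theta^*\|\le B$.
\end{lemma}

{\bf Proof.} By \eqref{e:S}, $x$ minimizes $u\mapsto\|u\|_1+B\|A(u-x)\|$. The subdifferential sum rule gives $A^T\theta^*\in\partial\|x\|_1$ for some $\theta^*$ of norm at most $B$. \eop

Call a pair $(z,\theta)$ \emph{matched} if $z\ge0$, $\|A^T\theta\|_\infty\le1+\eta$, and $\ip{D_j}{\theta}=1$ for all $j\in\supp z$.

\begin{lemma}\label{l:key}
Let $Q\ge2B$ and $a=\frac{32}{15}\beta Q/\sqrt K$. If $(z,\theta)$ is matched and $\|\theta-\theta^*\|\le Q$, then
\begin{equation}\label{e:err}
\|u(z)-x\|\le a\|r(z)-e\|.
\end{equation}
Moreover, for every $\lambda>0$,
\begin{equation}\label{e:gap}
\frac{\ip{\theta-\theta^*}{y}}{\lambda}\le\frac{\|r(z)\|^2}{4\lambda^2}+g(\lambda),
\end{equation}
where
\[
g(\lambda)=\sum_{i}\Big(\frac{\eta|x_i|}{\lambda}-\frac{x_i^2}{8a^2\lambda^2}\Big)_+ +\frac{Q\epsilon}{\lambda}+\frac{\epsilon^2}{4\lambda^2}.
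\]
\end{lemma}

{\bf Proof.} Write $u=u(z)$ and $r=r(z)$, so that $A(u-x)=e-r$. Let
\[
M=\{i\in\supp x:\ \sign(x_i)\ip{A_i}{\theta}>1\}.
\]
For $i\in M$ we have $\ip{\pm A_i}{\theta}\ne1$, and so $u_i=0$. Thus
\begin{equation}\label{e:M}
\|x_M\|\le\|u-x\|,\qquad \ip{\theta}{Ax}\le\|x\|_1+\eta\|x_M\|_1 .
\end{equation}
Since $\|u\|_1\le\1^Tz=\ip{\theta}{Au}$, it follows that
\[
\|u\|_1-\|x\|_1\le\eta\sqrt K\,\|u-x\|+\|\theta\|\,\|r-e\|.
\]
Substituting this into \eqref{e:S} gives
\[
(1-\beta\eta)\|u-x\|\le\frac{\beta}{\sqrt K}\,(B+\|\theta\|)\,\|r-e\|.
\]
As $B+\|\theta\|\le2B+Q\le2Q$ and $\beta\eta\le1/16$, this proves \eqref{e:err}.

By Lemma \ref{l:dual} and \eqref{e:M}, $\ip{\theta-\theta^*}{y}\le\eta\|x_M\|_1+Q\epsilon$. Divide by $\lambda$, and add and subtract $\|x_M\|^2/(8a^2\lambda^2)$. By \eqref{e:err} and \eqref{e:M}, this quantity is at most $\|r-e\|^2/(8\lambda^2)\le(\|r\|^2+\epsilon^2)/(4\lambda^2)$, which gives \eqref{e:gap}. \eop

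{\bf Proof of Theorem \ref{t:main}.} If $x=0$, the algorithm stops at once with $\hat x=0$. Otherwise, taking in \eqref{e:S} the vector $h$ that cancels one nonzero entry of $x$ shows that $\alpha\ge1$. Hence $\eta\le B$.

We first describe a stage. Let $\lambda_k$ be the value of $\lambda$ in stage $k$, and let $\theta_k$ be the multiplier set in its step 4, with $\theta_0=0$. Let $z^{k,0}$ be the value of $z$ at the start of the stage, and $z^k$ its value just before step 4. We claim that
\begin{equation}\label{e:inv}
(z^{k,0},\theta_{k-1})\text{ is matched, and }\ip{D_j}{r(z^{k,0})}=0\text{ for }j\in\supp z^{k,0}.
\end{equation}
This is clear for $k=1$. If it holds for $k$, then \eqref{e:stat} holds at the start of the stage whatever $\lambda_k$ is, and therefore at every execution of step 2. So an index added in step 3 had $z_j=0$. As $\|D_j\|\le1$, setting $z_j=\lambda_k\eta$ lowers $F$ by at least $\lambda_k^2\eta^2/2$. Since $F$ is bounded below on $z\ge0$, the number $N_k$ of additions in the stage is finite. At the end, $(z^k,\theta_k)$ is matched.

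With the new multiplier, $F(z)=\frac12\|r(z)\|^2+\lambda_k\ip{\theta_k}{y}$ for all $z$ supported in $\supp z^k$. The last call of Prune therefore gives \eqref{e:inv} for $k+1$, together with $\|r(z^{k+1,0})\|\le\|r(z^k)\|$.

Put
\[
s_k=\frac{\|r(z^k)\|}{\lambda_k}=\|\theta_k-\theta_{k-1}\|,\qquad \sigma_k=\frac{\|r(z^{k,0})\|}{\lambda_k},\qquad P_k=\|\theta_k-\theta^*\|^2,
\]
and $s_0=0$. Step 1 ensures that
\begin{equation}\label{e:step}
\lambda_k\le\lambda_{k-1}/2,\qquad \eta/2\le\sigma_k\le\max\{\eta/2,\,2s_{k-1}\}.
\end{equation}

Next we bound the accumulated error. Suppose that stages $1,\dots,\ell$ are executed, and use Lemma \ref{l:key} with
\[
Q=\max\{2B,\sqrt{P_0},\dots,\sqrt{P_\ell}\}.
\]
The $i$th summand of $g(\lambda_k)$ equals $8a^2\eta^2\,t_k(1-t_k)_+$, where $t_k=|x_i|/(8a^2\eta\lambda_k)$. These numbers at least double with $k$. If $t$ is the largest of them below $1$, then $\sum_kt_k(1-t_k)_+\le2t-t^2\le1$, and if there is no such $t$ the sum is zero. The entries of $x$ thus contribute at most $8a^2\eta^2K\le\frac{32}{225}Q^2$ to $\sum_kg(\lambda_k)$.

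For the noise terms, $s_{\ell-1}\le2Q$ and $\eta\le B$ give $\sigma_\ell\le4Q$. Since stage $\ell$ was entered, $\epsilon/\lambda_\ell\le\sigma_\ell/64\le Q/16$, and so $\sum_{k\le\ell}\epsilon/\lambda_k\le Q/8$. Altogether,
\begin{equation}\label{e:sumg}
\sum_{k=1}^{\ell}g(\lambda_k)\le\Big(\frac{32}{225}+\frac18+\frac1{256}\Big)Q^2<\frac{Q^2}{3}.
\end{equation}

Now consider the normalized objective of stage $k$,
\[
f_k(z)=\frac{\|r(z)\|^2}{2\lambda_k^2}+\frac{\1^Tz+\ip{\theta_{k-1}}{r(z)}-\ip{\theta^*}{y}}{\lambda_k}.
\]
A matched pair satisfies $\1^Tz=\ip{\theta}{y-r(z)}$. Applying this identity and \eqref{e:gap} to $(z^{k,0},\theta_{k-1})$ and to $(z^k,\theta_k)$, we obtain
\begin{align}
f_k(z^{k,0})&=\frac{\sigma_k^2}{2}+\frac{\ip{\theta_{k-1}-\theta^*}{y}}{\lambda_k}\le\frac34\sigma_k^2+g(\lambda_k),\label{e:start}\\
f_k(z^k)&=-\frac{s_k^2}{2}+\frac{\ip{\theta_k-\theta^*}{y}}{\lambda_k}\le-\frac14s_k^2+g(\lambda_k).\label{e:end}
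\end{align}
On the other hand, $\1^Tz^k\ge\ip{\theta^*}{y-r(z^k)}$ by Lemma \ref{l:dual}, so
\begin{equation}\label{e:low}
f_k(z^k)\ge\frac{s_k^2}{2}+\ip{\theta_{k-1}-\theta^*}{\theta_k-\theta_{k-1}}=\frac{P_k-P_{k-1}}{2}.
\end{equation}
Define $c_0=0$ and $c_k=g(\lambda_k)+(P_{k-1}-P_k)/2$. By \eqref{e:end} and \eqref{e:low},
\begin{equation}\label{e:c}
c_k\ge s_k^2/4\ge0.
\end{equation}
Summing \eqref{e:c}, and using \eqref{e:sumg} and $P_0\le B^2\le Q^2/4$, we find $P_k\le Q^2/4+2Q^2/3<Q^2$ for all $k\le\ell$. By the definition of $Q$, this forces $Q=2B$. Consequently
\begin{equation}\label{e:budget}
\sum_{k=1}^{\ell}c_k\le\frac43B^2+\frac12B^2<2B^2.
\end{equation}

It remains to count the iterations, of which stage $k$ has $N_k+1$. Each addition lowers $f_k$ by at least $\eta^2/2$. So \eqref{e:step}, \eqref{e:start}, \eqref{e:low} and \eqref{e:c} give
\[
\tfrac12N_k\eta^2\le\tfrac34\sigma_k^2+c_k\le\tfrac3{16}\eta^2+12c_{k-1}+c_k .
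\]
If $N_k\ge1$, this implies $(N_k+1)\eta^2\le2N_k\eta^2\le96c_{k-1}+8c_k$. If $N_k=0$, then $s_k=\sigma_k\ge\eta/2$, and \eqref{e:c} gives $\eta^2\le16c_k$. By \eqref{e:budget},
\[
\sum_{k=1}^{\ell}(N_k+1)\le\frac{112}{\eta^2}\sum_{k=1}^{\ell}c_k\le\frac{224B^2}{\eta^2}.
\]
This bound does not depend on $\ell$, so the algorithm stops within the stated number of iterations.

The final pair $(z,\theta)$ is matched, with $\|\theta-\theta^*\|\le2B$ and $\|r(z)\|\le64\epsilon$. This is also true if no stage was executed. Hence \eqref{e:err} with $Q=2B$ yields $\|\hat x-x\|\le\frac{64}{15}\alpha\cdot65\epsilon\le280\alpha\epsilon$. \eop

We now apply Theorem \ref{t:main} to the two thresholds of BP. Below, $C$ is an absolute constant, and $\eta=1/(16\beta)$ with the value of $\beta$ given in the proof.

\begin{corollary}\label{c:rip}
Let $K<s\le n$ and $\delta=\delta_s<\sqrt{1-K/s}$, or equivalently
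\[
\rho:=\delta\sqrt{\frac{K}{(1-\delta^2)(s-K)}}<1 .
\]
Then LMP, applied to $A/\sqrt2$ and $y/\sqrt2$, recovers every $K$-sparse $x$ from $y=Ax$ in at most $CK/\big((1-\delta)(1-\rho)^2\big)$ iterations.
\end{corollary}

The required null space inequality is known in essence \cite{CZ,RV}. We give a short proof with explicit constants.

{\bf Proof.} Let $|S|=K$, let $v$ be a unit vector supported in $S$, and put $\tau=\rho/\sqrt K$. Let $w$ minimize the function $\frac12\|Aw\|^2-\ip{v}{w}+\tau\|w_{S^c}\|_1$ over the vectors with at most $s-K-1$ nonzero entries outside $S$. The function is coercive on this closed set, so $w$ exists. Put $c=A^TAw$. Then $c_S=v_S$, and $c_j=-\tau\sign(w_j)$ on $W=\supp w\setminus S$.

Suppose that $|c_j|>\tau$ for some $j\notin S$. By minimality $|W|=s-K-1$, so $T=S\cup W\cup\{j\}$ has $s$ elements and $\|c_T-w_T\|\le\delta\|w_T\|$. Expanding the squares shows that this inequality is equivalent to
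\[
\|c_T-(1-\delta^2)w_T\|^2\le\delta^2\|c_T\|^2 .
\]
Since $c_iw_i\le0$ on $T\setminus S$, we get $\|c_{T\setminus S}\|^2\le\delta^2(1+\|c_{T\setminus S}\|^2)$. This contradicts $\|c_{T\setminus S}\|^2>(s-K)\tau^2=\delta^2/(1-\delta^2)$. Thus $\|c_{S^c}\|_\infty\le\tau$.

Also $\|Aw\|^2=\ip{c}{w}\le\|w\|\le\|Aw\|/\sqrt{1-\delta}$. As $\ip{v}{h}=\ip{Aw}{Ah}-\ip{c_{S^c}}{h_{S^c}}$ and $v$ is arbitrary, every $h$ satisfies
\begin{equation}\label{e:nsp}
\|h_S\|\le\rho\|h_{S^c}\|_1/\sqrt K+\kappa,\qquad\text{where }\kappa=\|Ah\|/\sqrt{1-\delta}.
\end{equation}

Take $S\supseteq\supp x$, and put $b=\|h_{S^c}\|_1/\sqrt K$ and $p=(\|x+h\|_1-\|x\|_1)/\sqrt K$. Then $p\ge b-\|h_S\|\ge(1-\rho)b-\kappa$. Let $U$ index the $K$ largest entries of $h$ in magnitude. We have $\|h_{U^c}\|_1\le\sqrt Kb$, so \eqref{e:nsp} gives $\|h_U\|\le b+\kappa$, and also $\|h_{U^c}\|^2\le b\|h_U\|$. Hence
\[
\|h\|\le\sqrt2\,(b+\kappa)\le\frac{\sqrt2\,(p+2\kappa)}{1-\rho}.
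\]
Theorem \ref{t:main} therefore applies to $A/\sqrt2$ with $\alpha=4/((1-\rho)\sqrt{1-\delta})$ and $\beta=\sqrt2/(1-\rho)$. \eop

For $1\le K<n$ and a standard normal variable $\xi$, let
\[
m^*=\min_{\tau>0}\big\{K(1+\tau^2)+(n-K)\,\mathbb E(|\xi|-\tau)_+^2\big\}.
\]
When $K/n$ is fixed and $n\to\infty$, the Donoho--Tanner transition between failure and success of BP occurs at $m=(1+o(1))m^*$ \cite{ALMT}.

\begin{corollary}\label{c:gauss}
Let $0<\zeta<1$ and $m\ge m^*/(1-\zeta)$. Let $x$ be a fixed $K$-sparse vector and let $A=G/(2\sqrt m)$, where $G$ has independent standard normal entries. With probability at least $1-2\exp(-\zeta^2m/256)-n\exp(-m/2)$, LMP recovers $x$ from $y=Ax$ in at most $CK/\zeta^2$ iterations.
\end{corollary}

{\bf Proof.} We use the standard comparison argument of \cite{Go,CRPW,TOH}. We may assume $m\ge8/\zeta$, since otherwise the claim is empty. Let $\tau$ attain $m^*$. Choose $S\supseteq\supp x$ of size $K$, and fix signs on $S$ that agree with those of $x$. Let $V\subseteq\partial\|x\|_1$ be the face of $[-1,1]^n$ with these signs, and put $p(h)=\max_{v\in V}\ip{v}{h}$. For independent standard normal vectors $g\in\R^m$ and $g'\in\R^n$, Gordon's inequality in the form given in \cite{TOH} states that, for every $t$,
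\[
\mathbb P\Big(\min_{\|h\|=1}\{\|Gh\|+\tau p(h)\}<t\Big)\le2\,\mathbb P\Big(\min_{\|h\|=1}\{\|g\|-\ip{g'}{h}+\tau p(h)\}\le t\Big).
\]
The minimum on the right is at least $Z=\|g\|-\dist(g',\tau V)$. Since $\mathbb E\dist(g',\tau V)^2=m^*$, we have $\mathbb EZ\ge\sqrt{m-1}-\sqrt{m^*}\ge\frac38\zeta\sqrt m$. The function $Z$ is $\sqrt2$-Lipschitz, so for $t=\zeta\sqrt m/4$ Gaussian concentration bounds the right side by $2\exp(-\zeta^2m/256)$.

Outside the event on the left, \eqref{e:S} holds with $\alpha=8/\zeta$ and $\beta=4\tau\sqrt{K/m}/\zeta$. Finally, each column of $G$ has norm above $2\sqrt m$ with probability at most $\exp(-m/2)$. Now apply Theorem \ref{t:main}. \eop

The order $\alpha^2K$ in Theorem \ref{t:main} cannot be improved.

\begin{theorem}\label{t:lower}
Let $K\ge1$ and $\alpha\ge6$. For every deterministic greedy algorithm there is an $(\alpha,1)$-stable pair $(A,x)$, with $x$ $K$-sparse and all $\|A_i\|\le1$, such that the algorithm does not recover $x$ from $y=Ax$ within $\lfloor\alpha^2K/8\rfloor$ iterations.
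\end{theorem}

In the extremal matrix of \cite{WZL}, every column is $y/K$ plus a vector orthogonal to $y$, so the one wrong column looks exactly like the correct ones. We use many such columns, together with a resisting oracle in the sense of \cite{NY}.

{\bf Proof.} Let $N=\lfloor\alpha^2K/8\rfloor$, $n=N+K+1$ and $m=n+N+1$. Fix $y\in\R^m$ with $\|y\|^2=K/2$. The columns will be $A_j=y/K+f_j/\sqrt2$. When column $j$ is first read, choose $f_j$ to be a unit vector orthogonal to $y$, to the earlier $f_i$, and to all vectors $v$ queried so far. Answer each query $A^Tv$ as if $f_j\perp v$ for every unread $j$.

After $N$ iterations at least $K+1$ columns are unread. Let $S$ be any $K$ of them. Give $(f_j)_{j\in S}$ the Gram matrix $I-\1\1^T/K$, and make the other unread $f_j$ orthonormal. Choose these two families orthogonal to each other, to $y$, to the earlier $f_i$ and to all queries. The resulting matrix agrees with every answer, and $Ax=y$ for the indicator vector $x$ of $S$. The output does not depend on $S$, so it is wrong for some $S$.

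Clearly $\|A_j\|\le1$, and
\[
2\|Ah\|^2=\frac{(\1^Th)^2}{K}+\|h_{S^c}\|^2+\Big(\|h_S\|^2-\frac{(\1^Th_S)^2}{K}\Big),
\]
where all three terms are nonnegative. Writing $\1^Th_S=\1^Th-\1^Th_{S^c}$, the Cauchy--Schwarz inequality gives $(\1^Th_S)^2\le2n\|Ah\|^2$. Hence $\|h\|^2\le2(1+n/K)\|Ah\|^2$. Moreover $\|x+h\|_1-\|x\|_1\ge\1^Th\ge-\sqrt{2K}\|Ah\|$. So $(A,x)$ is $(\alpha_0,1)$-stable with $\alpha_0=\sqrt{2(1+n/K)}+\sqrt2$, and $\alpha_0^2\le4(2+n/K)\le16+\alpha^2/2\le\alpha^2$. \eop

For nonnegative signals the multiplier and the tolerance can be dropped. The original Lawson--Hanson algorithm \cite{LH} minimizes $\|y-Az\|$ over $z\ge0$, starting from $z=0$. It computes $c=A^T(y-Az)$ and stops if $c\le0$. Otherwise it adds an index maximizing $c_j$ to the current support and runs the inner loop for the objective $\|y-Az\|^2$.

\begin{theorem}\label{t:lh}
Let $\|A_i\|\le1$ for all $i$, let $y$ be arbitrary, and let $x$ be a $K$-sparse minimizer of $\|y-Az\|$ over $z\ge0$. If $\|A(z-x)\|^2\ge\mu\|z-x\|^2$ for all $z\ge0$, where $\mu>0$, then the Lawson--Hanson algorithm stops at $x$ after at most $4K/\mu$ additions.
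\end{theorem}

{\bf Proof.} We may assume $x\ne0$. Before an addition, $c$ vanishes on $\supp z$. Put $\gamma=\max_jc_j>0$ and $E=\|y-Az\|^2-\|y-Ax\|^2$. Then
\[
E=2\ip{c}{x-z}-\|A(x-z)\|^2\le\sum_{i:z_i=0}(2\gamma x_i-\mu x_i^2)\le\Phi(\gamma):=\sum_i(2\gamma x_i-\mu x_i^2)_+ .
\]
During the inner loop, $c$ stays zero on the old indices that are retained, and the new coefficient $z_j$ increases until $c_j=0$. Per unit of $z_j$, $E$ falls at rate $2c_j$ and $c_j$ falls at rate $\omega^2$, where $\omega\in(0,1]$ is the distance from $A_j$ to the span of the retained columns. So $E$ falls by at least $\gamma^2$ in total, however many deletions occur.

The function $\Phi$ has an increasing inverse on $(0,\infty)$, and $\gamma\ge\Phi^{-1}(E)$. Each addition therefore moves $E$ across an interval on which the integral of $(\Phi^{-1})^{-2}$ is at least $1$. These intervals do not overlap, so their number is at most
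\[
\int_0^\infty\frac{dE}{\Phi^{-1}(E)^2}=\sum_{i\in\supp x}\int_{\mu x_i/2}^\infty\frac{2x_i}{\gamma^2}\,d\gamma\le\frac{4K}{\mu}.
\]
The final $z$ is a minimizer, so $Az=Ax$ and $z=x$. \eop

Suppose that $x\ge0$, that all $\|A_i\|\le1$ and that $(A,x)$ is $(\alpha,\beta)$-stable. Append the single measurement $\1^Tx/\sqrt K$ to $y=Ax$, and divide the system by $\sqrt2$. Since $\|z\|_1-\|x\|_1=\1^T(z-x)$ for $z\ge0$, \eqref{e:S} shows that Theorem \ref{t:lh} applies with $\mu=1/(2\alpha^2+2\beta^2)$. Thus, with this one extra measurement, the unmodified Lawson--Hanson algorithm recovers $x$ after at most $8(\alpha^2+\beta^2)K$ additions. This covers the settings of both corollaries and needs no tuning.

\section{Future Work}

The constants in Theorem \ref{t:main} are large, and we have not tried to optimize them. It would be useful to reduce them, and to choose $\eta$ adaptively without losing the order $\alpha^2K$. We also do not know whether randomized greedy algorithms can beat Theorem \ref{t:lower} in polynomial time, or whether the factor $\zeta^{-2}$ in Corollary \ref{c:gauss} is needed near the phase transition.

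\end{document}
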